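# Multi-Turn Semantic Caching with Reactive Conversations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic cache saves calls to a large language model (LLM) by answering requests with stored responses. In a conversation, the response served can change what the user asks next. Atalar, Beyene, Liu and Joe-Wong (2026) exclude this effect and prove regret $\tilde O(N^{(p+1)/(p+2)})$ over $N$ requests in intrinsic dimension $p$. We let conversations react, requiring only that the *effect* of a reuse be kernel-regular. The conversation law is otherwise arbitrary and need not be Markov. For a realizable risk and kernels of polylogarithmic information gain, our algorithm OBT-LS-MT has regret $\tilde O(N^{p/(p+1)})$. The comparator is the best cache with the best history-dependent routing, with no approximation factor. A lower bound shows that this exponent is optimal. The algorithm changes its cache rarely, but it is not computationally efficient.

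## 1 Introduction

Semantic caching trades the cost of a fresh LLM response against the risk that a stored one is unacceptable. Atalar et al. [1] learn this trade-off online for multi-turn conversations. Their main result (Theorem 5.1 and Corollary 5.2) bounds the regret against $\alpha$ times the loss of the best cache, where $\alpha\ge1$ is an approximation factor. The bound is $\tilde O(N^{(p+1)/(p+2)})$ in general and $\tilde O(\sqrt N)$ for finitely many states.

That result assumes *exogenous* conversations, whose law is unaffected by how they are served, and [1] leaves the relaxation open. The assumption matters even when all parameters are known. Suppose a request costs $1/3$, and its cached response incurs a unit penalty with probability $1/4$. The routing rule of [1] then reuses the response. If each penalty also provokes a complaint that costs $1$ to answer, the loss per request is $(1/4+1/4)/(5/4)=2/5$, which is worse than not caching.

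Learning such effects is difficult because arbitrarily dependent turns leave no regularity in the value function. Reuse can also steer conversations away from the states worth caching. We contribute the following.

- **Model** (Sections 2–3): reactive conversations that include the model of [1]. Optimal routing adds one kernel-regular *downstream charge* to the reuse loss.
- **Online learning** (Section 4): OBT-LS-MT learns this charge without estimating transitions or values. It improves the exponent of [1] under weaker assumptions and against a stronger comparator.
- **Lower bounds** (Section 5): the new exponent is optimal, the cost of learning reactions is tight in their kernel dimension, and unrestricted reactions force linear regret.

| | Conversations | Comparator | Regret |
|---|---|---|---|
| [1] | exogenous | $\alpha\times$ best cache | $\tilde O(N^{(p+1)/(p+2)})$ |
| This paper | reactive | best cache and routing | $\tilde\Theta(N^{p/(p+1)})$ |
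| This paper | constant visibility (Section 2), including exogenous | best cache and routing | $\tilde O(N^{\max\{1/2,\,1-1/p\}})$ |

**Related work.** Single-turn caches were analyzed for finite [2] and continuous [3] query spaces, with exogenous arrivals. From [1] we take the loss model, regression on sampled labels, policies frozen within a conversation, and the projection of the optimal cache onto observed states. Determinant-triggered updates come from [4].

Our balance identity is related to structural nested models [5] and the performance difference lemma [6]. Semiparametric bandits [7] also leave a baseline unmodeled. Optimistic elimination by averaged residuals is due to [8] and was generalized in [9]. Stopping a policy once its residual is detected appears in [10]. The guarantees of [8–10] require a model of the optimal value function, and those for kernel MDPs [11, 12] constrain the whole Markov transition. Neither is available in the setting of [1]. The exponent $p/(p+1)$ also arises for infinitely many arms [13], where new options are likewise costly to try.

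## 2 System Model

### 2.1 Reactive LLM Serving System

**States, actions and losses.** A state $z=(\omega,x)\in\mathcal Z$ has a key $\omega$ from a finite set and an embedding $x\in\mathbb R^{d_e}$. The distance $d(z,z')$ is $\|x-x'\|_2$ for equal keys and $\infty$ otherwise.

Action $0$ invokes the LLM. Action $u\in\mathcal Z$ reuses the response generated at the source state $u$. It is allowed when $\chi(z,u)=1$, where the known mask $\chi$ depends only on the two keys. A cache $\mathcal M$ thus offers the actions $\mathcal A(z,\mathcal M)=\{0\}\cup\{u\in\mathcal M:\chi(z,u)=1\}$. The losses are

$$\ell(z,0)=c(z)=c_{\rm in}(z)+c_{\rm out}(x)\in(0,1],\qquad \ell(z,u)=\min\{1,\gamma r(z,u)\}.$$

Here $c_{\rm in}$ and $\gamma>0$ are known, while $c_{\rm out}$ and the risk $r\in[0,1]$ are not.

**Conversations.** The first state has a fixed law. Given the history $h_t=(z_1,a_1,\dots,z_t)$ and the action $a_t$, a fixed unknown law either ends the conversation or draws $z_{t+1}$. The length satisfies $1\le T\le T_{\max}$, and sums over $t$ run from $1$ to $T$.

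A *policy* is a possibly randomized map from histories to allowed actions. Given everything observed earlier, a conversation served by $\pi$ has a law that depends only on $\pi$. We write $\mathbb E^\pi$ for its expectation and $\mathbb E^0$ when the LLM is always invoked. The no-cache request law is $P(F)=\mathbb E^0\sum_t\mathbf 1\{z_t\in F\}/\mathbb E^0T$.

All functions and policies are measurable. Kernels are known, bounded by $1$, and have separable reproducing kernel Hilbert spaces (RKHSs). The norm, noise and misspecification bounds are also known.

**Assumption 1 (Costs, risks and feedback).**

(a) $c_{\rm out}$ has norm at most $B_c$ in the RKHS of $k_c$. For known features $\psi$, we have $|r(z,u)-r_0(\psi(z,u))|\le\varepsilon_0$, where $r_0$ has norm at most $B_r$ in the RKHS of $k_r$.

(b) $r(z,\cdot)$ is $L_{\rm src}$-Lipschitz within each key.

(c) An LLM call reveals $c(z)$ plus conditionally $R_c$-sub-Gaussian noise. At a reuse, an independent coin of bias $\zeta>0$ decides whether a label in $[0,1]$ with conditional mean $r(z,u)$ is revealed.

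All three conditions are assumed in [1]. Feedback may be correlated with later states. We replace exogeneity by the next condition. Throughout, a function $f$ of compatible pairs is extended by $f(z,0)=0$.

**Assumption 2 (Regular reactions).** There is a kernel $k_\Delta$ on compatible pairs with the following property. For each $g:\mathcal Z\to[-1,1]$, some $f_g$ of RKHS norm at most $B_\Delta$, which is $L_\Delta$-Lipschitz in the source within each key, satisfies

$$\mathbb E^\pi\sum_t g(z_t)=\mathbb E^0\sum_t g(z_t)+\mathbb E^\pi\sum_t f_g(z_t,a_t)\quad\text{for every policy }\pi. \tag{1}$$

We extend $f_g$ to bounded $g$ by scaling. The assumption covers three kinds of conversation.

- *Exogenous.* Take $k_\Delta=0$ and $B_\Delta=L_\Delta=0$. This is the model of [1].
- *With complaints.* The user follows an arbitrary random script. With probability $r(z,u)$, a reuse inserts a complaint, drawn from a law $Q$, that only the LLM can answer. If $\varepsilon_0=0$, take $f_g=r\int g\,dQ$.
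- *Markov, possibly with abandonment.* Let $K$ be the substochastic transition operator and $V_g(z)$ the no-cache expected sum of $g$ from $z$ onward. Telescoping gives (1) with $f_g(z,u)=KV_g(z,u)-KV_g(z,0)$. Only this difference needs to be regular.

**Visibility.** Conversations have *visibility* $\kappa\in[0,1]$ if $\mathbb E^\pi\sum_t\mathbf 1\{z_t\in F\}\ge\kappa\,\mathbb E^0\sum_t\mathbf 1\{z_t\in F\}$ for all $\pi$ and $F$. The value $\kappa=0$ is always valid, and the first two examples have $\kappa=1$.

### 2.2 Reactive Semantic Caching

The loss of a cache is its best achievable loss per request:

$$\mathcal L(\mathcal M)=\inf_{\pi\text{ using only }\mathcal M}\frac{\mathbb E^\pi\sum_t\ell(z_t,a_t)}{\mathbb E^\pi T}. \tag{2}$$

Each policy is evaluated on the conversations it induces. As in [1], $\mathcal M^*$ minimizes $\mathcal L$ over caches of at most $k$ items from a set $\mathcal U\subseteq\operatorname{supp}P$. For exogenous conversations, (2) equals the loss used in [1].

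## 3 Oracle Caching with Known Parameters

A *hypothesis* $\eta=(\mathcal M,\tilde\ell,D,v)$ consists of a finite cache, a $[0,1]$-valued loss $\tilde\ell$, a downstream charge $D$ on compatible pairs, and a claimed loss per request $v\in[0,1]$. Its policy $\pi_\eta$ minimizes $\tilde\ell(z,a)+D(z,a)$ over $\mathcal A(z,\mathcal M)$, breaking ties in a fixed order. Define

$$g_\eta(z)=\max\Big\{-T_{\max},\ \min_{a\in\mathcal A(z,\mathcal M)}[\tilde\ell(z,a)+D(z,a)]-v\Big\},\qquad X_\eta=\sum_t[g_\eta(z_t)-D(z_t,a_t)].$$

We call $X_\eta$ the *balance*. It can be computed on any conversation, whichever cache served it. On conversations served by $\pi_\eta$,

$$\sum_t[\tilde\ell(z_t,a_t)-v]\le X_\eta. \tag{3}$$

Set $B=T_{\max}B_\Delta$ and $L=\gamma L_{\rm src}+T_{\max}L_\Delta$.

**Theorem 3.1 (Balance identity).** *Suppose Assumption 2 holds. Fix $\mathcal M$ and $\tilde\ell$, and let $v$ be the value of (2) for the loss $\tilde\ell$. There is a charge $D$ of RKHS norm at most $B$, which is $T_{\max}L_\Delta$-Lipschitz in the source within each key, such that $\eta=(\mathcal M,\tilde\ell,D,v)$ satisfies $\mathbb E^\pi X_\eta=0$ for every policy $\pi$. This includes policies that use other caches.*

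For $\tilde\ell=\ell$, inequality (3) shows that $\pi_\eta$ attains (2). Optimal routing therefore needs only the current state, although the conversation is not Markov.

**Lemma 3.2 (Moving the cached items).** *Under Assumptions 1–2, if every item of $\mathcal M$ is within distance $\epsilon$ of an item of $\mathcal M'$, then $\mathcal L(\mathcal M')\le\mathcal L(\mathcal M)+L\epsilon$.*

Appendix A proves both results.

## 4 Online Learning with Unknown Parameters

### 4.1 Online Learning Setup

Conversations are served in sequence, and their requests form rounds $n=1,\dots,N$, with $N\ge2$. Let $\ell_n$ and $\mathcal M_n$ be the loss and cache at round $n$, with $\mathcal M_0=\emptyset$. A learner may cache only states it has observed, and it pays $c(u)$ to insert $u$. Its regret is

$$\mathrm{Reg}(N)=\mathbb E\sum_{n\le N}\Big[\ell_n+\sum_{u\in\mathcal M_n\setminus\mathcal M_{n-1}}c(u)\Big]-N\mathcal L(\mathcal M^*).$$

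This is the regret of [1] with $\alpha=1$. Let $\bar J\le N$ be the expected number of conversations begun.

The *information gain* of a kernel is the supremum of $\frac12\ln\det(I+K)$ over Gram matrices $K$ of $N$ inputs. Let $\mathcal I_c$ and $\mathcal I_r$ be the gains of $k_c$ and $k_r$, raised to $1$ if smaller. Let $\mathcal I_\Delta$ be the gain of $k_\Delta$ plus $\ln(N+1)$. Put

$$\mathcal I=\mathcal I_c+\mathcal I_r+\mathcal I_\Delta,\qquad G=T_{\max}(1+2B),\qquad \beta=6G\sqrt{(k+\mathcal I)\ln(N+1)},$$

$$\beta_c=B_c+R_c\sqrt{2(\mathcal I_c+\ln N)},\qquad \beta_r=B_r+\tfrac12\sqrt{2(\mathcal I_r+\ln N)}+\varepsilon_0\sqrt N.$$

### 4.2 Algorithm Design of OBT-LS-MT

A volumetric argument reduces the search to finitely many hypotheses.

**Lemma 4.1 (Covers).** *If a kernel has information gain at most $\Gamma$, its RKHS ball of radius $b$ contains a sup-norm cover of radius $4b\sqrt{\Gamma/N}$ with at most $e^{5\Gamma}$ elements.*

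Fix such covers for $(k_c,B_c,\mathcal I_c)$, $(k_r,B_r,\mathcal I_r)$ and $(k_\Delta,B,\mathcal I_\Delta)$, and call their radii $\xi_c,\xi_r,\xi_\Delta$. For a pool $\mathcal S$ of states, $\Theta(\mathcal S)$ contains the hypotheses in which:

- $\mathcal M\subseteq\mathcal S$, $|\mathcal M|\le k$ and $v\in\{0,1/N,\dots,1\}$;
- $\tilde c$, $\tilde r$ and $D$ belong to the three covers;
- $\tilde\ell(z,0)=c_{\rm in}(z)+\tilde c(x)$ and $\tilde\ell(z,u)=\gamma\tilde r(\psi(z,u))$, both clipped to $[0,1]$.

The algorithm divides time into epochs and each epoch into phases. Within an epoch, $n_i$ counts the conversations served so far in phase $i$, and $S_i(\eta)$ is the sum of $X_\eta$ over them.

**Algorithm 1 (OBT-LS-MT: Optimistic Balance Testing with Low Switching).** Serve the first $J_0\ge1$ conversations with the LLM. Epoch $e\ge1$ consists of the conversations $2^{e-1}J_0<j\le2^eJ_0$. Its pool $\mathcal S$ holds all states seen before it starts. In each phase $i=1,2,\dots$ of the epoch:

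1. Fit kernel ridge regressions with ridge $1$ to all labels and to all observed costs minus $c_{\rm in}$. This gives estimates $\hat r,\hat c$ and widths $\sigma_r,\sigma_c$.
2. Choose $\eta_i\in\Theta(\mathcal S)$ with the smallest $v$ subject to
$$|\tilde c-\hat c|\le\beta_c\sigma_c+\xi_c,\qquad|\tilde r-\hat r|\le\beta_r\sigma_r+\xi_r,\qquad\sum_{i'<i}\frac{S_{i'}(\eta)^2}{n_{i'}}\le4\beta^2. \tag{4}$$
The first two constraints apply at every input. If no hypothesis is feasible, choose any.
3. Install the cache of $\eta_i$ and serve whole conversations with $\pi_i=\pi_{\eta_i}$.
4. After each conversation, end the phase if $S_i(\eta_i)>5\beta\sqrt{n_i}$, if $\ln\det(I+K)$ of the cost or label data has grown by at least $\ln2$ during the phase, or if the epoch is over.

### 4.3 Theoretical Results

**Theorem 4.2 (Regret of OBT-LS-MT).** *Let $\vartheta(\epsilon)=\min_{u\in\mathcal M^*}P(\{z:d(z,u)\le\epsilon\})$ and $m_n=\max\{J_0,\kappa n/(2T_{\max})\}$. Under Assumptions 1–2, for a universal constant $C$,*

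$$\mathrm{Reg}(N)\le C\Big[\beta_c\sqrt{N\mathcal I_c}+\gamma\beta_r\sqrt{N\mathcal I_r/\zeta}+\beta\sqrt{\bar J\,\mathcal I_\Delta}+(k\ln N+T_{\max})\mathcal I\Big]+T_{\max}J_0+A_N,$$

*where*

$$A_N=\sum_{n\le N}\inf_{\epsilon\ge0}\big\{L\epsilon+k\,e^{-m_n\vartheta(\epsilon)/T_{\max}}\big\}.$$

*With probability at least $1-3/N$, the cache changes $O(\mathcal I\ln N)$ times.*

The first two terms have the order of the cost, risk and misspecification bounds in [1]. The third pays for learning arrivals and reactions together. The quantity $T_{\max}J_0+A_N$ pays for observing states close to the optimal items. We need no Lipschitz condition in the state being served.

**Corollary 4.3 (Regret rates).** *Let $\varepsilon_0=0$ and $\mathcal I=\operatorname{polylog}N$, and fix all parameters except $N$ and $\kappa$.*

*(a) Suppose $\vartheta(\epsilon)\ge c_1\epsilon^p$ for $\epsilon\le\bar r$, where $c_1,\bar r>0$ and $p\ge1$. Take $J_0=\lceil N^{p/(p+1)}\rceil$ if $\kappa\le N^{-1/(p+1)}$, and $J_0=1$ otherwise. Then*

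$$\mathrm{Reg}(N)=\tilde O\Big(\sqrt N+\min\big\{N^{p/(p+1)},\ \kappa^{-1/p}N^{1-1/p}\big\}\Big).$$

*(b) If the items of $\mathcal M^*$ are atoms of $P$, then $J_0=\lceil\sqrt N\rceil$ gives $\mathrm{Reg}(N)=\tilde O(\sqrt N)$.*

RBF kernels on bounded domains have polylogarithmic gain [14]. The dimension assumption of [1] implies the condition in (a). Part (b) needs only the optimal items to recur, whereas Corollary 5.2(b) of [1] needs every state to recur.

These improvements are statistical. Step 2 is an exhaustive search, while the algorithm of [1] uses a polynomial-time approximation. Exact cache optimization is already NP-hard in their model [1, Lemma A.1]. Giving their algorithm an exact optimizer removes $\alpha$ but leaves the exponent $(p+1)/(p+2)$ in their bound.

## 5 Lower Bounds

**Theorem 5.1 (Limits of online learning).** *The following hold with $k=1$ and $T_{\max}\le3$, for $N$ divisible by $6$.*

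*(a) For each integer $p\ge1$ and each $\kappa\in[0,1]$, there is an instance of Corollary 4.3(a), with constants depending only on $p$, on which every learner has*

$$\mathrm{Reg}(N)\ge\frac{1}{128e^2p}\min\big\{N^{p/(p+1)},\ \kappa^{-1/p}N^{1-1/p}\big\}.$$

*(b) For each positive integer $q\le\sqrt N$, every learner has regret at least $q\sqrt N/56$ on some finite-state instance of Assumptions 1–2 with known $c$ and $r$, $B_\Delta\le1$ and $\mathcal I_\Delta\le2q\ln(N+1)$.*

*(c) Under Assumption 1 alone, every learner has regret at least $N/16$ on some instance with $p=1$ and known $c$ and $r$.*

Thus Corollary 4.3(a) is minimax optimal up to logarithms for every integer $p\ge1$ when $\kappa=0$, and for every $\kappa$ when $p\ge2$. In part (b), the third term of Theorem 4.2 is $\tilde O(q\sqrt N)$, so its dependence on the kernel dimension is also tight.

## 6 Conclusion

Multi-turn caches remain learnable when conversations react to them in a regular way, and the minimax regret is then $\tilde\Theta(N^{p/(p+1)})$. Efficient approximate versions of the algorithm, the optimal dependence on $T_{\max}$, and reuse within a conversation remain open. Appendices A–C contain the proofs.

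## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Statements about turn $t$ are made on the event $T\ge t$.

*Step 1: a conditional form of (1).* For a bounded function $g$ of histories, let $\Delta_g(h_t,a)$ be the expectation of $\sum_{s>t}g(h_s)$ after action $a$ at $h_t$, minus the same expectation after action $0$. In both, the LLM serves all later turns. We claim that if $g$ depends only on the current state, then under every policy $\pi$,

$$\Delta_g(h_t,a_t)=f_g(z_t,a_t)\quad\text{almost surely}. \tag{5}$$

For a measurable set $F$, let $\pi_F$ follow $\pi$ before turn $t$ and draw $a_t$ from $\pi$. It plays $a_t$ if $(h_t,a_t)\in F$, plays $0$ otherwise, and plays $0$ afterwards. Subtracting (1) for $\pi_\emptyset$ from (1) for $\pi_F$ gives $\mathbb E^\pi[\mathbf 1_F(\Delta_g-f_g)]=0$. Since $F$ is arbitrary, (5) follows.

*Step 2: a history-dependent solution.* Define $U$ and $V$ on all histories by backward induction, with $V=0$ after the conversation ends:

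$$U(h_t,a)=\mathbb E[V(h_{t+1})\mid h_t,a],\qquad V(h_t)=\min_{a\in\mathcal A(z_t,\mathcal M)}[\tilde\ell(z_t,a)-v+U(h_t,a)].$$

Here $U$ is also defined for sources outside $\mathcal M$. The mean $\mathbb EV(h_1)$ is the minimum of $\mathbb E^\pi\sum_t(\tilde\ell-v)$ over policies using $\mathcal M$. This minimum is $0$, by the definition of $v$ and because $1\le\mathbb E^\pi T\le T_{\max}$. Put

$$D^*(h,a)=U(h,a)-U(h,0),\qquad g^*(h)=V(h)-U(h,0).$$

Then $g^*(h_t)=\min_{a\in\mathcal A(z_t,\mathcal M)}[\tilde\ell(z_t,a)+D^*(h_t,a)]-v$. Since $V\ge-vT_{\max}$ and $U\le(1-v)T_{\max}$, we have $g^*\ge-T_{\max}$. Unrolling $V=g^*+U(\cdot,0)$ gives $D^*=\Delta_{g^*}$. For every policy, telescoping gives

$$\mathbb E^\pi\sum_t[g^*(h_t)-D^*(h_t,a_t)]=\mathbb E^\pi\sum_t[V(h_t)-U(h_t,a_t)]=\mathbb EV(h_1)=0. \tag{6}$$

*Step 3: removing the history.* Set $D_0=0$, $g_i=g_{(\mathcal M,\tilde\ell,D_i,v)}$ and $D_{i+1}=f_{g_i}$. Since $-T_{\max}\le g_i\le1$, each $D_i$ has the required norm and Lipschitz constant. We show by induction that, almost surely under every policy,

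$$D_i(z_t,a_t)=D^*(h_t,a_t)\quad\text{and}\quad g_i(z_t)=g^*(h_t)\qquad\text{for }t\ge T_{\max}-i.$$

The first equality implies the second. To see this, apply it, for each of the finitely many $u\in\mathcal M$, to the policy modified to play $u$ at turn $t$ whenever allowed. The two minima then agree, and $g^*\ge-T_{\max}$ makes the clipping inactive.

For $i=0$, the first equality holds because $U=0$ at turn $T_{\max}$. Suppose both hold for $i$, and let $t\ge T_{\max}-i-1$. The quantity $\Delta_g(h_t,a_t)$ involves only later turns, where $g_i=g^*$ almost surely under every policy. Hence, by (5),

$$D_{i+1}(z_t,a_t)=\Delta_{g_i}(h_t,a_t)=\Delta_{g^*}(h_t,a_t)=D^*(h_t,a_t).$$

Taking $D=D_{T_{\max}-1}$ turns (6) into the theorem. ∎

### A.2 Proof of Lemma 3.2

Take $\eta$ from Theorem 3.1 for $(\mathcal M,\ell)$. Let $\pi$ compute the action of $\pi_\eta$ and replace any source by its neighbor in $\mathcal M'$. This is allowed because the keys agree. The replacement changes $\ell+D$ by at most $L\epsilon$, so

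$$0=\mathbb E^\pi X_\eta\ge\mathbb E^\pi\sum_t[\ell(z_t,a_t)-\mathcal L(\mathcal M)-L\epsilon].$$

Divide by $\mathbb E^\pi T$. ∎

## B Proofs for Section 4

We use two standard facts. For vectors $\phi_s$ in a separable Hilbert space, let $\Sigma_n=I+\sum_{s\le n}\phi_s\phi_s^\top$. The rank-one determinant formula and $\min\{1,y\}\le\log_2(1+y)$ give

$$\sum_{s\le n}\min\{1,\|\phi_s\|^2_{\Sigma_{s-1}^{-1}}\}\le\tfrac32\ln\det\Sigma_n. \tag{7}$$

Suppose the $\phi_s$ are predictable and the scalars $\nu_s$ are conditionally centered and $R$-sub-Gaussian. The self-normalized bound of [4], in its Hilbert-space form [15, Theorem 1], states that with probability at least $1-\delta$, for all $n$,

$$\Big\|\sum_{s\le n}\nu_s\phi_s\Big\|^2_{\Sigma_n^{-1}}\le R^2\big(\ln\det\Sigma_n+2\ln(1/\delta)\big). \tag{8}$$

We write $\varphi$ for the feature map of the kernel under discussion. The regression width at $y$ is $\sigma(y)=\|\varphi(y)\|_{\Sigma^{-1}}$.

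### B.1 Proof of Lemma 4.1

Scale to $b=1$. Choose $N$ inputs in sequence, each with squared width at least $2/3$ of the current supremum. Widths only decrease, so (7) gives $\sup\sigma^2\le9\Gamma/(2N)$ for the final operator $\Sigma$.

Let $E$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $2$. Then $\dim E\le\log_2\det\Sigma\le3\Gamma$. Take a maximal subset of the unit ball of $E$ that is $1$-separated in $\|\cdot\|_\Sigma$. The open $\Sigma$-balls of radius $1/2$ in $E$ around its points are disjoint and lie in the ordinary ball of radius $3/2$. Comparing volumes bounds its size by $3^{\dim E}\sqrt{\det\Sigma}\le e^{5\Gamma}$.

For $\|f\|\le1$, the component of $f$ orthogonal to $E$ has squared $\Sigma$-norm at most $2$. Some chosen $f'$ therefore has $\|f-f'\|_\Sigma\le\sqrt3$. It follows that $|f-f'|\le\sqrt3\,\sigma\le4\sqrt{\Gamma/N}$. ∎

### B.2 Mean Balances

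Every hypothesis in $\Theta(\mathcal S)$ has $|D|\le B$ and $|g_\eta|\le\min\{T_{\max},1+B\}$, so $|X_\eta|\le G$. Write $\bar X(\eta,\pi)=\mathbb E^\pi X_\eta$. The next lemma shows that the arbitrary no-cache law adds only one dimension to the problem.

**Lemma B.1 (Factorization).** *There are vectors with $\bar X(\eta,\pi)=\langle W_\eta,\phi_\pi\rangle$ and $\|W_\eta\|^2\le2G^2$. Any sequence of at most $N$ policies satisfies $\ln\det(I+\sum_j\phi_{\pi_j}\phi_{\pi_j}^\top)\le2\mathcal I_\Delta$.*

*Proof.* Use the features of $k_\Delta$, with $\varphi(z,0)=0$, and put $\bar\varphi_\pi=T_{\max}^{-1}\mathbb E^\pi\sum_t\varphi(z_t,a_t)$. By (1), we may take

$$\phi_\pi=(1,\bar\varphi_\pi),\qquad W_\eta=\Big(\mathbb E^0\sum_tg_\eta(z_t),\ T_{\max}(f_{g_\eta}-D)\Big).$$

Both components of $W_\eta$ have norm at most $G$.

Let $\bar K$ be the Gram matrix of the $\bar\varphi_{\pi_j}$. The determinant in the lemma equals $\det(I+\bar K+\mathbf 1\mathbf 1^\top)\le(N+1)\det(I+\bar K)$. Each $\bar\varphi_{\pi_j}$ is the mean of a random vector that is a feature or zero. For $\Sigma\succeq I$, the map

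$$y\mapsto\det(\Sigma+yy^\top)=\det\Sigma\,(1+\|y\|^2_{\Sigma^{-1}})$$

is convex. We can therefore replace the means, one at a time, by features or zeros without decreasing $\det(I+\bar K)$. So $\ln\det(I+\bar K)$ is at most twice the gain of $k_\Delta$. ∎

### B.3 Concentration

For the analysis, complete the conversation containing round $N$ with its current policy and ignore feedback after that round. Put $i_{\max}=\lfloor3\mathcal I\rfloor+1\le4\mathcal I$.

**Lemma B.2 (Good event).** *With probability at least $1-3/N$, every regression satisfies $|\hat c-c_{\rm out}|\le\beta_c\sigma_c$ and $|\hat r-r_0|\le\beta_r\sigma_r$ everywhere, and the following also holds. In every epoch, after every conversation and for every $\eta\in\Theta(\mathcal S)$,*

$$\sum_{i\le i_{\max}:\,n_i>0}\frac{\big(S_i(\eta)-n_i\bar X(\eta,\pi_i)\big)^2}{n_i}\le\beta^2. \tag{9}$$

*Proof.* Write the labels as $\langle r_0,\varphi_s\rangle+b_s+\nu_s$, where $|b_s|\le\varepsilon_0$ and $\nu_s$ is conditionally $\frac12$-sub-Gaussian. Then

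$$\hat r-r_0=\Sigma^{-1}\Big(\sum_s\nu_s\varphi_s+\sum_sb_s\varphi_s-r_0\Big).$$

In the $\Sigma^{-1}$-norm, the last two vectors in parentheses are bounded by $\|b\|_2\le\varepsilon_0\sqrt N$ and $B_r$. Applying (8) with $\delta=1/N$ and then Cauchy–Schwarz gives the risk bound. The cost bound follows in the same way with $b_s=0$.

Now condition on the start of an epoch. This fixes $\Theta=\Theta(\mathcal S)$, and $|\Theta|\le(N+1)^{k+1}e^{5\mathcal I}$. Fix $\eta$. Give each conversation of phase $i\le i_{\max}$ the $i$th basis vector of $\mathbb R^{i_{\max}}$, and give later conversations the zero vector. These vectors are predictable, and the centered balance is conditionally $G$-sub-Gaussian.

Apply (8) with $\delta=1/(N^2|\Theta|)$. Since $1+n_i\le2n_i$ and $\mathcal I\ge3$, the left side of (9) is at most

$$2G^2\big[(4\mathcal I+2k+6)\ln(N+1)+10\mathcal I\big]\le32G^2(k+\mathcal I)\ln(N+1)\le\beta^2.$$

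Take a union bound over $\eta$ and the at most $1+\log_2N\le N$ epochs. ∎

### B.4 Analysis of One Epoch

Put $\xi=\xi_c+\gamma(\xi_r+\varepsilon_0)$.

**Lemma B.3 (One epoch).** *On the good event, an epoch with $J_e$ conversations has at most $i_{\max}$ phases. The values $v_i$ claimed by its hypotheses, and their mean balances, satisfy*

$$v_i\le\min_{\mathcal M\subseteq\mathcal S,\,|\mathcal M|\le k}\mathcal L(\mathcal M)+\xi+\frac1N,\qquad\sum_in_i\bar X(\eta_i,\pi_i)\le7\beta\sqrt{3J_e\mathcal I_\Delta}.$$

*Proof.* We work with the phases $i\le i_{\max}$ and show in Step 3 that there are no others.

*Step 1: optimism.* Take the best cache in $\mathcal S$ and the cover elements nearest to $c_{\rm out}$ and $r_0$. They satisfy the first two constraints in (4), and $|\tilde\ell-\ell|\le\xi$. Apply Theorem 3.1 to this cache and $\tilde\ell$. Round $D$ to its cover and round $v$ up to the grid, obtaining $\eta^\circ\in\Theta(\mathcal S)$.

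Rounding changes the balance by at most $T_{\max}(2\xi_\Delta+1/N)\le4G\sqrt{\mathcal I_\Delta/N}\le\beta/\sqrt N$. Hence $\sum_in_i\bar X(\eta^\circ,\pi_i)^2\le\beta^2$. By (9) and the triangle inequality, $\eta^\circ$ also satisfies the third constraint in (4). The bound on $v_i$ follows.

*Step 2: the chosen hypothesis.* Let

$$\Sigma_i=I+\sum_{i'\le i}n_{i'}\phi_{\pi_{i'}}\phi_{\pi_{i'}}^\top,\qquad w_i=\sqrt{n_i}\,\|\phi_{\pi_i}\|_{\Sigma_{i-1}^{-1}}.$$

Constraints (4) and (9) give $\sum_{i'<i}n_{i'}\bar X(\eta_i,\pi_{i'})^2\le9\beta^2$. Thus $\|W_{\eta_i}\|^2_{\Sigma_{i-1}}\le2G^2+9\beta^2\le16\beta^2$, and

$$\sqrt{n_i}\,\bar X(\eta_i,\pi_i)\le4\beta w_i. \tag{10}$$

By (7) and Lemma B.1, $\sum_i\min\{1,w_i^2\}\le3\mathcal I_\Delta$.

*Step 3: counting phases.* If the balance test ends phase $i$, then (9) makes the left side of (10) exceed $4\beta$, so $w_i>1$. This happens at most $3\mathcal I_\Delta$ times. The determinant triggers fire at most $3(\mathcal I_c+\mathcal I_r)$ times, since the log-determinants never exceed $2\mathcal I_c$ and $2\mathcal I_r$. Starting phase $i_{\max}+1$ would require more than $3\mathcal I$ such endings, which is impossible.

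*Step 4: summing.* The test had not fired before the last conversation of phase $i$. Hence $S_i(\eta_i)\le5\beta\sqrt{n_i}+G\le6\beta\sqrt{n_i}$. Together with (9) and (10), this gives

$$\sqrt{n_i}\,\bar X(\eta_i,\pi_i)\le7\beta\min\{1,w_i\}.$$

Multiply by $\sqrt{n_i}$, sum, and apply Cauchy–Schwarz. ∎

### B.5 Proof of Theorem 4.2

The first $J_0$ conversations contribute at most $T_{\max}J_0$. At a later round $n$, let $\tilde\ell_n$ and $v_n$ be the loss and value claimed by the hypothesis in use. Split the excess loss as

$$\ell_n-\mathcal L(\mathcal M^*)=(\ell_n-\tilde\ell_n)+(\tilde\ell_n-v_n)+(v_n-\mathcal L(\mathcal M^*)).$$

Earlier conversations determine whether a conversation starts by round $N$ and which hypothesis serves it. So (3) gives

$$\mathbb E\sum_n(\tilde\ell_n-v_n)\le T_{\max}+\mathbb E\sum_{\text{phases}}n_i\bar X(\eta_i,\pi_i),$$

where $T_{\max}$ pays for completing the last conversation. The sum over phases, the other two sums and the total insertion cost are each at most $(G+k)N$. Failure of the good event therefore contributes $O(G+k)$, which the stated bound absorbs. We now bound the four quantities on that event.

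*Step 1: balances.* Suppose $J$ conversations are begun. Every epoch that starts has $J_e\le2^{e-1}J_0<J$, so $\sum_e\sqrt{J_e}\le4\sqrt J$. Lemma B.3 and Jensen's inequality give a contribution of $O(\beta\sqrt{\bar J\mathcal I_\Delta})$.

*Step 2: insertions.* There are at most $4\mathcal I(1+\log_2N)$ phases, and each costs at most $k$.

*Step 3: costs and risks.* By (4), $\ell_n-\tilde\ell_n$ is at most $2\beta_c\sigma_c+\xi$ on an LLM round and $2\gamma\beta_r\sigma_r+\xi$ on a reuse round. These widths are from the start of the phase.

Call a round *stale* if either log-determinant has already grown by $\ln2$ within its phase. Such a round lies in the last conversation of that phase, so there are at most $3T_{\max}(\mathcal I_c+\mathcal I_r)$ of them. Each contributes at most $1$.

On any other round, the current operator dominates the one at the start of the phase and has less than twice its determinant. It is therefore at most twice that operator. The widths above are then at most $\sqrt2$ times the current widths $\sigma_{c,n},\sigma_{r,n}$ at the round's input. By (7) and the independence of the label coin,

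$$\sum_{\text{LLM}}\sigma_{c,n}^2\le3\mathcal I_c,\qquad\mathbb E\sum_{\text{reuse}}\sigma_{r,n}^2=\frac1\zeta\,\mathbb E\sum_{\text{labeled}}\sigma_{r,n}^2\le\frac{3\mathcal I_r}\zeta.$$

Cauchy–Schwarz yields the first two terms of the theorem. They also absorb $N\xi\le4\beta_c\sqrt{N\mathcal I_c}+4\gamma\beta_r\sqrt{N\mathcal I_r}$.

*Step 4: the pool.* The pool at round $n$ contains all states of the first $j_n=\max\{J_0,\lceil n/(2T_{\max})\rceil\}$ conversations. Fix $\epsilon\ge0$ and $u\in\mathcal M^*$. Given the past, each of the first $J_0$ conversations visits the $\epsilon$-ball around $u$ with probability at least $\vartheta(\epsilon)/T_{\max}$. Each later one does so with probability at least $\kappa\vartheta(\epsilon)/T_{\max}$.

Since $J_0+\kappa(j_n-J_0)\ge m_n$, the pool misses one of these at most $k$ balls with probability at most $ke^{-m_n\vartheta(\epsilon)/T_{\max}}$. In that case $v_n-\mathcal L(\mathcal M^*)\le1$. Otherwise, Lemmas 3.2 and B.3 bound this difference by $L\epsilon+\xi+1/N$. Optimizing $\epsilon$ for each $n$ and summing gives $A_N+N\xi+1$. ∎

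### B.6 Proof of Corollary 4.3

The bracket in Theorem 4.2 is $\tilde O(\sqrt N)$.

(a) Put $\epsilon_n=(T_{\max}\ln(kN)/(c_1m_n))^{1/p}$. If $\epsilon_n\le\bar r$, the $n$th term of $A_N$ is at most $L\epsilon_n+1/N$. Otherwise, choosing $\epsilon=0$ bounds it by $k\le k\epsilon_n/\bar r$. Moreover,

$$\sum_{n\le N}m_n^{-1/p}\le\min\big\{NJ_0^{-1/p},\ (2T_{\max}/\kappa)^{1/p}N^{1-1/p}(1+\ln N)\big\}.$$

Substitute $J_0$. The two rates in the statement cross at $\kappa=N^{-1/(p+1)}$.

(b) Take $\epsilon=0$ and use $e^{-y}\le2/y^2$. This gives $A_N\le2kT_{\max}^2/\vartheta(0)^2$. ∎

## C Proofs for Section 5

In each instance $\gamma=1$, $c=c_{\rm in}$ and $k_c=0$. Labels are independent Bernoulli variables, and only first turns can be served from the cache. We discard the nonnegative insertion costs.

### C.1 Proof of Theorem 5.1(a)

*The instance.* Conversations have two turns, and all costs equal $1$. The first state is a fixed $z_0$. After an LLM call, the second state is a *source state* with embedding uniform on $[0,1]^p$. After a reuse, it is such a state if an independent coin of bias $\kappa$ shows heads, and a fixed state $z_\bot$ otherwise. The three kinds of state have different keys. Only source states can be reused at $z_0$, with risk

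$$r(x)=\tfrac12\exp\big(-\|x-2\cdot\mathbf 1\|_2^2/(2p)\big).$$

This risk is $1$-Lipschitz on the cube and has norm at most $1/2$ for an RBF kernel. Assumption 2 holds with $k_\Delta\equiv1$, $B_\Delta=2$, $L_\Delta=0$ and the constant $f_g=(1-\kappa)(g(z_\bot)-\int g\,dx)$. The visibility is $\kappa$. The law $P$ does not depend on $\kappa$ and satisfies the dimension condition.

On the cube, each partial derivative of $r$ is at least $b=1/(2e^2p)$. The optimal cache thus holds $x=0$. Relative to it, an LLM call at $z_0$ loses at least $1/2$, and reusing $x$ loses at least $b\|x\|_\infty$.

*The bound.* Let $m=\max\{N^{p/(p+1)},\kappa N\}$ and $\epsilon=(16m)^{-1/p}$. Draw in advance the $N/2$ coins and the sequence of source states in order of appearance. By Markov's inequality, at most $2m$ coins show heads with probability at least $3/4$. By a union bound, the first $\lfloor4m\rfloor$ source states all have $\|x\|_\infty\ge\epsilon$ with probability at least $3/4$.

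Both events hold with probability at least $1/2$. On their intersection there are two cases.

- If the learner sees more than $4m$ source states, it has invoked the LLM at more than $2m$ first turns and lost at least $m$.
- Otherwise, it loses at least $b\epsilon$ at every first turn, for a total of at least $bN\epsilon/2$.

Since $m\ge Nm^{-1/p}$ and $\epsilon\ge m^{-1/p}/16$, both losses are at least $bNm^{-1/p}/32$. The excess loss is never negative, so $\mathrm{Reg}(N)\ge bNm^{-1/p}/64$. This is the stated bound. ∎

### C.2 Proof of Theorem 5.1(b)

We embed the standard hypercube argument for linear bandits [16, Chapter 24]. Let $J=N/3$ and $\tau=1/(8\sqrt J)$, so that $q\tau<1/4$. A conversation has three turns:

1. a fixed state of cost $1$;
2. a cheap state of cost $1/2$ or an expensive state of cost $1$;
3. a uniform source state $s\in\{\pm1\}^q$ of cost $1$.

Only source states can be reused, and they have zero risk, with $k_r=0$. The second turn is expensive with probability $1/2$ after an LLM call. After reusing $s$, this probability is $1/2-\tau\langle\theta,s\rangle$ for an unknown $\theta\in\{\pm1\}^q$.

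Assumption 2 holds with $k_\Delta(s,s')=\langle s,s'\rangle/q$ and $B_\Delta=L_\Delta=1/2$. The gain of this kernel is at most $\frac q2\ln(N+1)$.

The optimal cache is $\{\theta\}$. In expectation, reusing $s$ loses $\tau$ for each coordinate with $s_i\ne\theta_i$. An LLM call at the first turn loses at least $1\ge q\tau$, so we count it as wrong in every coordinate.

Flipping $\theta_i$ changes one Bernoulli parameter in $[1/4,3/4]$ by at most $2\tau$ per conversation. The Kullback–Leibler divergence between the two laws of the whole interaction is thus at most $J(2\tau)^2/(3/16)=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $\theta$, each coordinate is therefore wrong in each conversation with probability at least $1/4$. The average regret is at least $Jq\tau/4\ge q\sqrt N/56$. ∎

### C.3 Proof of Theorem 5.1(c)

Conversations have two turns. The first has an embedding uniform on $[0,1]$, cost $1/2$, and reuse risk $1/2$ from any first-turn state. Divide $[0,1]$ into $N$ equal intervals and assign each an independent fair bit. The second turn costs $1/2$ if the indicator of reuse equals the bit of the interval visited, and costs $1$ otherwise.

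For every assignment of bits, a policy with one cached item always obtains the cheap second turn. In each of its $N/2$ conversations, the learner meets a new interval with probability at least $1/2$. It then mismatches the bit with probability $1/2$ and loses $1/2$. Its regret, averaged over the bits, is at least $N/16$. ∎
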